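# Adaptive reheating Monte Carlo for optimization, with sharp complexity bounds for tree-structured objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study the minimization of a black-box function on a set of $e^n$ points under two assumptions. First, a given random walk has at most $J$ slow modes on every sublevel set. Second, any non-optimal point can be improved, with probability at least 1/2, using $\tau$ evaluations. Either assumption alone allows exponential complexity. We present a Monte Carlo algorithm that repeatedly reheats to earlier record values. Suppose that $\tau$ and the relaxation time of the remaining modes are known and polynomial in $n$. Given $J$, the algorithm then finds a global minimum at polynomial cost if $J$ is fixed, and at cost $\exp(O(\sqrt{n\ln n}))$ if $J$ is polynomial in $n$. We prove matching lower bounds on grids of fixed side length, for functions whose sublevel sets are classification trees with at most $J$ promising regions and whose non-optimal points can be improved by changing one coordinate. The logarithm of the optimal number of evaluations is asymptotic to $J\ln(n/J^2)$ for $1\ll J\ll\sqrt n$, and to $\sqrt{n\ln(J^2/n)}$ for $\sqrt n\ll J\le e^{o(n)}$. We also obtain sharp formulas for multimodal functions with barriers of sublinear width. In these regimes no metamodel can improve the leading term of the worst-case exponent.

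**Keywords** Global optimization · Adaptive Monte Carlo · Classification trees · Higher-order spectral gap · Query complexity

## 1 Introduction

Many design problems, sensor placement among them, take the form

$$\min_{x\in\mathcal X}H(x),$$

where $\mathcal X$ is finite but very large and $H$ is available only through a computer program. The cost of a method is the number of times it evaluates $H$. Throughout, $n=\ln|\mathcal X|$.

For such problems, Ren et al. (2008) proposed adaptive evolutionary Monte Carlo (AEMC). It alternates the population sampler of Liang and Wong (2000) with a classification tree that describes the best samples by a few rectangular regions. They established ergodicity and observed faster optimization in experiments, but left the rate of convergence open. Two questions follow from their work. How fast can a search of this kind be? How much of that speed depends on the tree?

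Their design rests on two premises. The set of high-performance points consists of few regions, and Monte Carlo moves can get away from any one non-optimal point. Neither premise suffices alone. A function that is constant except at one hidden minimum satisfies the first and needs order $|\mathcal X|$ evaluations. Functions on $\{0,1\}^d$ with a unique local minimum satisfy the second and may need $2^{d/2-o(d)}$ evaluations (Aldous 1983).

We determine what the two premises give together. Let $J$ bound the number of regions at each level, and let $e^\sigma$ be the cost of one improvement. We consider two regimes as $n\to\infty$, and put

$$
\Phi(n,J,\sigma)=
\begin{cases}
\sigma+J\ln(n/J^2), & \text{Regime I: } J\to\infty,\ J^2/n\to0,\\[4pt]
\sqrt{\sigma^2+n\ln(J^2/n)}, & \text{Regime II: } J^2/n\to\infty,\ \ln J=o(n).
\end{cases}\tag{1}
$$

Theorem 1 gives an algorithm, adaptive reheating Monte Carlo (ARMC), whose cost is at most $e^{(1+o(1))\Phi}$ times a local relaxation time. Regions are counted through the spectrum of a random walk. They may have any shape and any relative volume, and they may change from level to level.

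Theorem 2 shows that the exponent is optimal, including its leading constant. This holds on grids of fixed side length, even when the regions are terminal nodes of a classification tree and improvements change a sublinear number of coordinates. Since ARMC fits no model, the tree is not needed to attain the optimal exponent. Theorem 3 shows that sampling from a Boltzmann distribution can be exponentially hard for the same functions, already with $J=2$.

Section 2 reviews earlier work. Section 3 describes ARMC and states its rate. Section 4 treats tree-structured functions, and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Related work

### 2.1 *Sampling-based* methods

Walks confined to a sublevel set appear in the great deluge heuristic (Dueck 1993) and in nested sampling (Skilling 2006). If each sublevel set can be sampled uniformly, its volume can be reduced geometrically. This principle underlies pure adaptive search (Zabinsky and Smith 1992) and convex optimization by random walks (Bertsimas and Vempala 2004). It corresponds to our case $J=1$.

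For several regions, guarantees are known for "go with the winners" (Aldous and Vazirani 1994; Dimitriou and Impagliazzo 1996) and for tempering (Woodard et al. 2009). They require a condition on how volume or probability passes from one level to the next. Chen et al. (2024) bound the Metropolis hitting time when short monotone paths lead to the optimum. We assume neither balanced volumes nor short paths.

Our way of counting regions is the higher-order spectral gap (Lee et al. 2014). Koehler et al. (2024) showed that it permits efficient sampling when samples from the target are available for initialization. No such samples are available here.

With an improvement routine of cost $\tau$, descent from the best of many uniform samples costs $O(\sqrt{\tau|\mathcal X|})$ (Aldous 1983). We know of no better earlier guarantee under our assumptions for general $J$. Without structure on the sublevel sets, this bound is essentially optimal on hypercubes (Aaronson 2006; Zhang 2009) and on bounded-degree expanders (Brânzei et al. 2023). Those lower bounds hide a long path. Ours hides a hierarchy of boxes.

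### 2.2 *Metamodel-based* methods

Yu et al. (2016) and Hashimoto et al. (2018) analyzed optimization by repeated classification of sublevel sets. The latter obtain geometric convergence with a sample size controlled by the VC dimension and the disagreement coefficient. For boxes, and hence for trees, that coefficient can be of order $|\mathcal X|$. Moraglio and Sudholt (2017) analyzed recombination when each level set is a single convex set. These results do not give a subexponential bound for general tree-structured sublevel sets.

## 3 Adaptive reheating Monte Carlo

### 3.1 General idea of ARMC

For intuition, suppose that each sublevel set has at most $J$ components and that a walk explores each component quickly. Call the best point evaluated so far the *incumbent*. After $M$ samples from a component, only about a fraction $1/M$ of it is better than the incumbent.

Suppose the search later spreads over $s$ points, all better than that incumbent, and we then reheat to the old threshold. We may find ourselves in a component not sampled before, but this happens at most $J$ times. Otherwise the component has already been sampled, so it has at least about $sM$ points.

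Thus each rung of a ladder of thresholds can multiply the volume reached by $M$. No volume exceeds $e^n$, so improvements must eventually stop. The algorithm cannot recognize components or measure volumes, and in general there are no well-defined components. It therefore follows a fixed schedule, and only the thresholds adapt.

### 3.2 Constrained Metropolis chains

Let $q$ be a symmetric transition matrix on $\mathcal X$. For $S\subseteq\mathcal X$, let $P_S$ be the chain on $S$ that proposes from $q$ and rejects proposals outside $S$. A *sublevel set* is a nonempty set $\{x:H(x)\le\theta\}$. On such a set, one step costs one evaluation. We use two conditions, with an integer $J\ge1$, $0<\gamma\le1$ and $\tau\ge1$.

(A$_1$) (*Few slow modes*) For every sublevel set $S$, the matrix $I-P_S$ has at most $J$ eigenvalues smaller than $\gamma$, counted with multiplicity.

(A$_2$) (*Escape*) A routine is available that makes at most $\tau$ evaluations per call. Started from any $x$ that is not a global minimizer, it evaluates a point better than $x$ with probability at least $1/2$, conditionally on the past.

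Condition (A$_1$) holds when each sublevel set is a union of $J$ rapidly mixing sets, which may overlap (Lemma 1). The escape routine may be a neighborhood scan or a truncated run of evolutionary Monte Carlo. Its improvements may be arbitrarily small.

A *run of mean length $u$* is a run of $P_S$ whose number of steps is chosen independently and equals $j\ge0$ with probability $u^j/(1+u)^{j+1}$.

### 3.3 The ARMC algorithm

A *schedule* is an ordered rooted tree with $T$ leaves, all at depth $h\ge1$. Leaves have height 0. The *path* of a leaf consists of that leaf and its ancestors other than the root. We regard a leaf as lying below itself, and write $T_c$ for the number of leaves below $c$.

A schedule also specifies gains $1\le M_1\le\dots\le M_h$ and a fraction $\eta_c\in(0,1)$ for each non-root node $c$. Put

$$\varepsilon=\frac1{4h},\qquad \kappa=\frac{36h(J+1)}{\gamma},\qquad u_i=\kappa M_i,\qquad \ell=\lceil\log_2(12hT)\rceil .\tag{2}$$

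The algorithm assigns a point $x_L$ to each leaf $L$. For a node $v$ whose first leaf is $L$, put $S_v=\{x:H(x)\le H(x_L)\}$.

Let $v_i$ be the ancestor of a leaf $L$ at height $i$. A *climb* from $L$ to $v_a$ starts at $x_L$ and has $a$ successive stages. Stage $i$ is a run of $P_{S_{v_i}}$ of mean length $u_i$.

ARMC evaluates an arbitrary point and then visits the root. A visit to a node $v$ proceeds as follows.

1. *Escape mode.* If $v$ is a leaf, call the escape routine $\ell$ times from the incumbent. Let $x_v$ be the incumbent afterwards.
2. *Reheating mode.* Otherwise, do the following for each child $c$ of $v$, in order.
   - Visit $c$.
   - Perform $\lceil\ell/\eta_c\rceil$ independent climbs to $v$, each from a uniformly chosen leaf below $c$. We call these the *climbs of $c$*.

Every evaluation in either mode is used to update the incumbent. We use two schedules.

– *Binomial schedule.* Choose an integer $m\ge1$ and set $h=m$. The root has type $(m,J+1)$. A node of type $(a,r)$ with $a\ge1$ has children of types $(a-1,1),\dots,(a-1,r)$, in this order. By Pascal's rule it has $\binom{a+r-1}{a}$ leaves, so $T=\binom{m+J}{m}$. Set $M_i=(3|\mathcal X|)^{1/m}$ and $\eta_c=\varepsilon/T_c$. The same counting pattern occurs in the binomial transform of Bentley and Saxe (1980).

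– *Regular schedule.* Take the complete $b$-ary tree of height $h$, with $M_i=\tau b^i$ and $\eta_c=\varepsilon/(2h)$. We require positive integers $m$ and $k$ such that

$$\tau^m b^{m(m+1)/2}>2|\mathcal X|,\qquad h(1-2k/b)\ge m+J/k.\tag{3}$$

**Theorem 1** *Suppose that* (A$_1$) *and* (A$_2$) *hold, with $J,\gamma,\tau$ known. With either schedule, ARMC evaluates a global minimizer with probability at least $5/6$.*

(a) *With the binomial schedule, the expected number of evaluations is at most*

$$C\,\ell\binom{m+J}{m}\Bigl(\tau+\frac{m^4J\,e^{n/m}}{\gamma}\Bigr),\tag{4}$$

*where $C$ is an absolute constant. For fixed $J$ and $m=\lceil n\rceil$, this is $O\bigl(n^J(\tau+n^4/\gamma)\ln n\bigr)$.*

(b) *In either regime of* (1), *a schedule can be chosen so that the expected number of evaluations is at most*

$$\gamma^{-1}\exp\{(1+o(1))\,\Phi(n,J,\ln\tau)\}.$$

The proof is in Appendix B. It also shows that, under (A$_1$) alone, ARMC finds a local minimum within the same bounds if the escape routine scans a neighborhood of at most $\tau$ points.

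## 4 Complexity results

### 4.1 Tree-structured placement problems

Let $\mathcal X=\{1,\dots,N\}^d$ with $N\ge2$, so that $n=d\ln N$. This is the sample space for $d$ sensors with $N$ candidate locations each. Let $\mathcal H(d,J,w)$ be the class of functions with the following two properties.

1. Every sublevel set is the union of at most $J$ terminal regions of a classification tree with splits of the form $x_i\le c$. The tree may depend on the level.
2. Every point that is not a global minimizer differs in at most $w$ coordinates from a strictly better point.

Here $J$ plays the role of the number $J_H$ of high-performance terminal nodes in Ren et al. (2008). For $w>1$ the class contains functions with non-global local minima, and $w$ bounds the width of the barriers around them.

Let $Q(d,J,w)$ be the smallest budget with which some randomized algorithm evaluates a global minimizer with probability at least $2/3$, for every $H\in\mathcal H(d,J,w)$. Computation between evaluations is unrestricted.

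**Theorem 2** *Fix $N\ge2$ and let $d\to\infty$.*

(a) *If $1\le w=o(d)$, then in either regime of* (1),

$$\ln Q(d,J,w)=(1+o(1))\,\Phi\bigl(n,J,w\ln(d/w)\bigr).$$

(b) *If $J$ is fixed, then $d^{\,J-1-o(1)}\le Q(d,J,1)\le d^{\,J+5+o(1)}$.*

*ARMC, stopped at a suitable budget, attains the upper bounds.*

The proof is in Appendix C.

### 4.2 Sensitivity to the number of regions

For $w=1$ and fixed $J$, the complexity is $d^{J+O(1)}$. The growth in $J$ changes form at $J\asymp\sqrt n$, and beyond that point the exponent depends on $J$ only logarithmically. On the hypercube, for example,

$$Q(d,d,1)=2^{(1+o(1))\sqrt{d\log_2d}}.$$

Functions in this class can take $2^d$ distinct values, as the lexicographic order shows. The bound therefore cannot be obtained by counting levels.

The effect of barriers changes at the same point. In Regime I, the exponents for escaping a local minimum and for passing through the regions add. In Regime II, their squares add.

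The lower bounds apply to AEMC with any tuning, and to any replacement for its tree learner. They are worst-case asymptotic statements, so they are compatible with the practical gains that Ren et al. (2008) report.

### 4.3 Sampling from the Boltzmann distribution

A common way to justify an MCMC optimizer is through its convergence to a Boltzmann distribution. On our class, that convergence can take exponentially longer than optimization.

**Theorem 3** *Let $N=2$ and $d=3k+1$ with $k\ge4$. Suppose that, for every $H\in\mathcal H(d,2,1)$, an algorithm returns a point whose law is within total variation distance $1/4$ of $f(x)\propto e^{-H(x)}$. Then its budget is at least $2^{k-1}-1$ evaluations.*

By Theorem 2(b), the same functions can be minimized at polynomial cost. The proof of Theorem 3 is in Appendix D.

## 5 Conclusions

We have shown that a bound on the number of slow modes at each level turns a routine for single improvements into a global optimizer. When the local relaxation time is polynomial, the overhead is polynomial for boundedly many modes and subexponential for polynomially many. For tree-structured functions on grids of fixed side length, the exponent is optimal in both regimes of (1).

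Some questions remain. We have not determined the leading constant when $J$ is of order $\sqrt n$, or the exact polynomial degree for fixed $J$. The upper bounds concern ARMC, and we do not know whether AEMC attains them. The polynomial factors in (4) have not been optimized, and a fitted tree may help to reduce them.

## Appendix

Appendix A proves two facts about constrained chains. Appendices B, C and D prove Theorems 1, 2 and 3.

## Appendix A: Properties of the constrained chains

Inner products and norms use counting measure on $S$. Write

$$\mathcal E_S(f,g)=\langle f,(I-P_S)g\rangle=\frac12\sum_{x,y\in S}q(x,y)\bigl(f(x)-f(y)\bigr)\bigl(g(x)-g(y)\bigr)$$

and $\mathcal E_S(f)=\mathcal E_S(f,f)$. Restricting $f$ to a subset of $S$ cannot increase $\mathcal E_S(f)$. The first lemma is the standard argument for mixtures; compare Koehler et al. (2024).

**Lemma 1** *Let $S=V_1\cup\dots\cup V_J$, where each $I-P_{V_j}$ has only one eigenvalue smaller than $\gamma_0$. Then $I-P_S$ has at most $J$ eigenvalues smaller than $\gamma_0/J$. If the $V_j$ are disjoint, it has at most $J$ smaller than $\gamma_0$.*

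*Proof* The functions with sum zero on every $V_j$ form a subspace of codimension at most $J$. On this subspace, $\sum_j\mathcal E_{V_j}(f)\ge\gamma_0\|f\|^2$. The left side is at most $J\mathcal E_S(f)$, and at most $\mathcal E_S(f)$ in the disjoint case. Apply the Courant–Fischer theorem. □

The second lemma says that a run either spreads out or reveals a bottleneck. Such alternatives are familiar from PageRank partitioning (Andersen et al. 2006). We also need the bottleneck to cut off a set that the run rarely visits.

**Lemma 2** *Let $A\subseteq S$ and $s,s',u>0$. Let $\mu$ be a probability vector on $S$, and put $g=\min(\mu,1/s)$. Suppose that a run of mean length $u$ from $\mu$ visits $A$, counting its initial state, with probability at most $\varepsilon$. Let $\nu$ be the law of its final state. Then at least one of the following holds.*

(i) $\sum_x\min(\nu(x),1/s')\ge\sum_xg(x)-2\varepsilon$.

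(ii) *There is a function $\psi:S\to[0,1]$ that vanishes on $A$, equals 1 on at least $\varepsilon s$ points of the support of $\mu$, and satisfies $\mathcal E_S(\psi)\le s'/u$.*

*Proof* Define

$$\varphi(y)=\sum_xg(x)\,\mathbf P_x(\text{the run ends at }y\text{ without visiting }A).$$

Then $0\le\varphi\le\nu$, $\varphi=0$ on $A$, and $\sum\varphi\ge\sum g-\varepsilon$. Since $P_S$ is symmetric and the run length is geometric, $(1+u)\varphi=g+uP_S\varphi$ on $S\setminus A$. Hence

$$\langle\varphi,f\rangle+u\,\mathcal E_S(\varphi,f)=\langle g,f\rangle\qquad\text{whenever }f=0\text{ on }A.\tag{5}$$

Let $V=\{\varphi>1/s'\}$. If $\sum_V\varphi\le\varepsilon$, summing $\varphi$ outside $V$ gives (i).

Otherwise, apply (5) to $f=1_V$. This is a nondecreasing function of $\varphi$, so $\mathcal E_S(\varphi,1_V)\ge0$ and $\sum_Vg\ge\sum_V\varphi>\varepsilon$. Since $g\le1/s$, the set $V$ contains at least $\varepsilon s$ points of the support of $\mu$.

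Put $\psi=\min(s'\varphi,1)$, which is 1 on $V$ and 0 on $A$. For all $x,y$,

$$(\psi(x)-\psi(y))^2\le s'(\varphi(x)-\varphi(y))(\psi(x)-\psi(y)).$$

By (5), $\mathcal E_S(\psi)\le s'\mathcal E_S(\varphi,\psi)\le s'\langle g,\psi\rangle/u\le s'/u$. □

## Appendix B: Proof of Theorem 1

### B.1 Good leaves

For a non-root node $c$, let $A_c$ be the set of points strictly better than the incumbent just after the climbs of $c$. For a leaf $L$ below $c$, let $p_{L,c}$ be the probability that a fresh climb from $L$ to the parent of $c$ visits $A_c$ during its last stage. In this definition, the realized points and sets are held fixed.

Condition on the history before the climbs of $c$. Let $Y$ be the least value of $H$ visited in the last stage of one such climb, and let $y$ be the least number with $\mathbf P(Y\le y)\ge\eta_c$. Except with probability $(1-\eta_c)^{\lceil\ell/\eta_c\rceil}\le e^{-\ell}$, some climb has $Y\le y$. In that case $A_c\subseteq\{H<y\}$, and so

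$$\frac1{T_c}\sum_{L\text{ below }c}p_{L,c}\le\mathbf P(Y<y)<\eta_c.\tag{6}$$

There are at most $hT$ non-root nodes, so (6) holds for all of them with probability at least $11/12$.

Call $L$ *good* if $p_{L,c}\le\varepsilon$ for every $c$ on its path. By (6), fewer than $\eta_cT_c/\varepsilon$ leaves violate this condition at $c$. In the binomial schedule, all leaves are therefore good. In the regular schedule at least half are good, because $\sum_cT_c=hT$.

We will use (A$_1$) to show that the following event is impossible:

(E) Inequality (6) holds for every $c$, and the escape mode strictly improves the incumbent at every leaf.

It follows that, with probability at least $11/12$, the escape mode fails to improve at some leaf. By (A$_2$), the probability that this ever happens at a non-optimal incumbent is at most $T2^{-\ell}\le1/12$. This gives the success probability $5/6$.

In B.2 and B.3 we fix an outcome in (E) and derive a contradiction.

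### B.2 Ranks and stalled nodes

Put $s_0=1$ and $s_a=M_1\cdots M_a$. For $0\le a\le h$, call a probability vector $\mu$ *$a$-spread* if

$$\sum_x\min(\mu(x),1/s_a)\ge1-2\varepsilon a.$$

Every probability vector is 0-spread. Since $2\varepsilon a\le1/2$, an $a$-spread vector can exist only if

$$s_a\le2|\mathcal X|.\tag{7}$$

A stage of a climb preserves the property of being $a$-spread. Indeed, its kernel is doubly stochastic on a set containing the current support. It therefore maps $\min(\mu,1/s_a)$ to a vector with the same sum, bounded both by $1/s_a$ and by the new law.

Let $\mu_{L,v}$ be the law of the final state of a climb from $L$ to $v$, with $\mu_{L,L}$ the point mass at $x_L$. It is supported on $S_v$.

If $v$ has a good leaf below it, its *rank* is the largest $a\le\operatorname{height}(v)$ such that $\mu_{L,v}$ is $a$-spread for some good $L$ below $v$. Ranks do not decrease toward the root. A ranked non-root node is *stalled* if its parent has the same rank.

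A *stalled sequence* is a sequence of stalled nodes in which each node after the first is a later sibling of the preceding node or of one of that node's ancestors.

**Lemma 3** *A stalled sequence has at most $J$ nodes.*

*Proof* Suppose that $c_0,\dots,c_J$ is a stalled sequence, with parents $v_i$ and ranks $a_i$. Each $v_i$ equals $v_{i-1}$ or is an ancestor of it, so $a_0\le\dots\le a_J$.

Choose a good leaf $L$ below $c_i$ for which $\mu_{L,c_i}$ is $a_i$-spread. We have $a_i+1\le\operatorname{height}(v_i)$, and $c_i$ is stalled. Hence $\mu_{L,v_i}$ is not $(a_i+1)$-spread. Apply Lemma 2 on $S_{v_i}$ with

$$\mu=\mu_{L,c_i},\quad A=A_{c_i},\quad s=s_{a_i},\quad s'=s_{a_i+1},\quad u=u_{\operatorname{height}(v_i)}\ge\kappa M_{a_i+1}.$$

Alternative (i) fails. We obtain a function $\psi_i$ and a set $V_i\subseteq S_{c_i}$ such that

$$\psi_i=0\text{ on }A_{c_i},\qquad \psi_i=1\text{ on }V_i,\qquad |V_i|\ge\varepsilon s_{a_i},\qquad \mathcal E_{S_{v_i}}(\psi_i)\le s_{a_i}/\kappa .$$

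Put $S=S_{c_0}$. Then $V_i\subseteq S\subseteq S_{v_i}$ for every $i$. For $j<i$, the node $c_i$ is entered after the climbs of $c_j$, and its first leaf strictly improves the incumbent. Thus $S_{c_i}\subseteq A_{c_j}$, and $\psi_j=0$ on $V_i$.

On $S$, define

$$\chi_i=\max\Bigl\{0,\ \min\bigl(\psi_i-\tfrac12,\ \tfrac12-\psi_0,\dots,\tfrac12-\psi_{i-1}\bigr)\Bigr\}.$$

These functions have disjoint supports. Also $\chi_i=1/2$ on $V_i$, so $\|\chi_i\|^2\ge\varepsilon s_{a_i}/4$. Since $|\chi_i(x)-\chi_i(y)|\le\max_{j\le i}|\psi_j(x)-\psi_j(y)|$, (2) gives

$$\mathcal E_S(\chi_i)\le\sum_{j\le i}\mathcal E_S(\psi_j)\le\frac{(J+1)s_{a_i}}{\kappa}\le\frac49\gamma\|\chi_i\|^2 .$$

For any pair $x,y$, at most two of the $\chi_i$ are nonzero at $x$ or $y$. Every $f=\sum_i\alpha_i\chi_i$ therefore satisfies

$$\mathcal E_S(f)\le2\sum_i\alpha_i^2\mathcal E_S(\chi_i)\le\frac89\gamma\|f\|^2 .$$

These $f$ form a space of dimension $J+1$. By the Courant–Fischer theorem, this contradicts (A$_1$). □

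### B.3 The two schedules

In both schedules $s_m>2|\mathcal X|$. By (7), the root has rank less than $m$.

*Binomial schedule.* Every node is ranked. We claim that if a node $v$ of type $(a,r)$ has rank less than $a$, then its proper descendants contain a stalled sequence of $r$ nodes. We use induction on $a$; the case $a=0$ is vacuous.

Let $c_1,\dots,c_r$ be the children of $v$. Let $i$ be the largest index for which $c_i$ has rank less than $a-1$, with $i=0$ if there is none. If $i>0$, induction gives a stalled sequence of $i$ nodes below $c_i$. Each of $c_{i+1},\dots,c_r$ has rank at least $a-1$ and is therefore stalled. Appending them proves the claim. At the root we obtain $J+1$ nodes, contradicting Lemma 3.

*Regular schedule.* Call a stalled node *late* if it has fewer than $k$ stalled later siblings. Each node has at most $k$ late children. The path of a uniformly chosen leaf thus contains at most $hk/b$ late nodes on average.

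Now consider the $h$ nodes on the path of a good leaf. At most $m-1$ are not stalled, since each such node has a parent of larger rank. The stalled later siblings of the nodes on the path, taken in visiting order, form a stalled sequence. By Lemma 3, at most $J/k$ nodes on the path are stalled but not late. By (3), the path has at least

$$h-(m-1)-J/k>2hk/b$$

late nodes. At least half of the leaves are good, so the average exceeds $hk/b$. This is again a contradiction, and (E) is impossible.

### B.4 Number of evaluations

The escape mode uses at most $\ell T\tau$ evaluations.

In the binomial schedule there are $\sum_c4h\ell T_c=4h^2\ell T$ climbs. Each has mean length at most $h\kappa(3|\mathcal X|)^{1/m}$. This proves (4).

In Regime I, write $\Lambda=J\ln(n/J^2)$. Then $J=o(\Lambda)$. Also $\ln n=o(\Lambda)$, as one sees by separating $J\le n^{1/4}$ from $J>n^{1/4}$. With $m=\lceil n/J\rceil$,

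$$\ln\binom{m+J}{m}\le J\ln\bigl(e(1+m/J)\bigr)=(1+o(1))\Lambda,\qquad n/m\le J.$$

Thus (4) gives part (b) in this regime.

In the regular schedule there are $b^{h-i+1}$ nodes of height $i-1$. Each has $8h^2\ell$ climbs of mean length at most $2\kappa\tau b^i$. The expected total cost is therefore

$$O\bigl(h^4J\ell\,\tau b^{h+1}/\gamma\bigr).\tag{8}$$

In Regime II, put $\sigma=\ln\tau$ and $\lambda=\ln(J/\sqrt n)$, so that $\lambda\to\infty$ and $\lambda=o(n)$. Let $m$ be the least positive integer with $m\sigma+m^2\lambda/2\ge n+1$, and take

$$k=\lceil\lambda J/\sqrt n\rceil,\qquad b=\lceil\lambda\rceil k,\qquad h=\Bigl\lceil\frac{m+\sqrt n/\lambda}{1-2/\lambda}\Bigr\rceil .$$

For large $n$, (3) holds and $\lambda\le\ln b=(1+o(1))\lambda$. Minimality of $m$ gives $\sigma+(m-1)\lambda\le\sqrt{\sigma^2+2\lambda(n+1)}$. Both $\sqrt n$ and $\lambda$ are $o(\sqrt{n\lambda})$, so

$$\ln(\tau b^{h+1})\le(1+o(1))(\sigma+m\lambda+\sqrt n+2\lambda)\le(1+o(1))\sqrt{\sigma^2+2n\lambda}.$$

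Finally, $\ln(h^4J\ell)=O(\lambda+\ln n)=o(\sqrt{n\lambda})$ and $2\lambda=\ln(J^2/n)$. Hence (8) proves part (b). □

## Appendix C: Proof of Theorem 2

### C.1 Upper bounds

Let $q$ choose a coordinate uniformly and redraw it uniformly from $\{1,\dots,N\}$. On a box $B=I_1\times\dots\times I_d$,

$$I-P_B=\sum_{i=1}^d\frac{|I_i|}{dN}(I-\Pi_i),$$

where $\Pi_i$ averages over coordinate $i$. The $\Pi_i$ are commuting projections, so all eigenvalues on the orthogonal complement of the constants are at least $2/(dN)$. By Lemma 1, (A$_1$) holds with $\gamma=2/(dN)$.

Scanning all points within Hamming distance $w$ gives (A$_2$) with $\tau=\lceil(edN/w)^w\rceil$. For $w=o(d)$, we have $\ln\tau=(1+o(1))w\ln(d/w)$.

Stop ARMC at six times the bound of Theorem 1. By Markov's inequality, it still succeeds with probability at least $2/3$. Since $\ln(1/\gamma)=o(\Phi)$, Theorem 1(b) gives the upper bound in (a). Theorem 1(a) gives the upper bound in (b).

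### C.2 A hierarchy of hidden boxes

**Lemma 4** *Let $J\ge2$. Consider an ordered tree with $T$ leaves, all at depth $m\ge1$. Suppose that the nodes on the path of any leaf have at most $J-2$ later siblings in total. Let $U_t$ be the largest number of leaves below a node of depth $t$. For an integer $D>w$, put*

$$\tau_0=\binom Dw,\qquad \rho=\lceil\log_2J\rceil,\qquad k_t=\lceil\log_N(\tau_0U_{t-1})\rceil .$$

*If*

$$D+m\rho+k_1+\sum_{t=1}^mk_t\le d,\tag{9}$$

*then $Q(d,J,w)\ge\tau_0T/3$.*

*Proof* We construct a random function, check that it belongs to the class, and bound the progress of any algorithm on it.

*Coordinates.* Reserve a set $W$ of $D$ coordinates, and an *address field* of $\rho$ coordinates for each depth $1,\dots,m$. Each node has at most $J-1$ children. Give them consecutive words of a Gray code in $\{1,2\}^\rho$ as addresses, so that consecutive siblings differ in one coordinate.

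The *successor* $v^+$ of a node is its next sibling if it has one, and otherwise the successor of its parent. The root and the nodes on the last path have no successor.

Give each node $v$ of depth $t\ge1$ a block $Z_v$ of $k_t$ unreserved coordinates, disjoint from the blocks of its ancestors and from $Z_{v^+}$. Choose the blocks by increasing depth, and among siblings from last to first. This is possible by (9), since $k_t\le k_1$.

If a leaf $L$ has a successor, each node on its path is either a proper ancestor of $L^+$ or has successor $L^+$. Hence $Z_{L^+}$ is disjoint from every block on the path of $L$.

*The function.* Draw the following *secrets* independently and uniformly. Each non-root node $v$ has a key $z_v\in\{1,\dots,N\}^{Z_v}$. Each leaf $L$ has a word $y_L\in\{1,2\}^W$ with exactly $w$ twos.

The box of the root is $\mathcal X$. For $v$ of depth $t\ge1$, the box $B_v$ consists of the points in its parent's box that have the address of $v$ in field $t$ and equal $z_v$ on $Z_v$. Attach to each leaf $L$ an auxiliary child $L^*$, with $B_{L^*}=\{x\in B_L:x_W=y_L\}$.

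The *zone* of a node is its box minus the boxes of its children. The zones partition $\mathcal X$. Each node also receives an ordered list of conditions of the form $x_i=c$:

- for an internal node of the original tree, the address of its first child, followed by that child's key;
- for a leaf $L$, the conditions $x_i=1$ for $i\in W$;
- for $L^*$, the key of $L^+$, or the empty list if $L$ is the last leaf.

The list of $v$ involves only coordinates that are free in $B_v$. For $x$ in the zone of $v$, let $p(x)$ be the length of the longest initial part of the list that $x$ satisfies. Define

$$H(x)=-(d+1)\operatorname{pos}(v)-p(x),$$

where $\operatorname{pos}(v)$ is the position of $v$ in the preorder of the extended tree. The global minimizers are the points of $B_{L^*}$ for the last leaf $L$.

*Improving moves.* Let $x$ be a non-optimal point in the zone of $v$. If $x$ violates a condition on the list, correct the first such coordinate. This either increases $p$ or enters a child's box, and in both cases $H$ decreases.

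Suppose instead that $x$ satisfies the whole list. Then $v$ is not an internal node of the original tree, because $x$ would lie in its first child's box. If $v=L$, changing $w$ coordinates leads into $B_{L^*}$. If $v=L^*$, changing one address coordinate leads into $B_{L^+}$. Again $H$ decreases.

*Sublevel sets.* Let $x$ lie in the zone of $v$. Let $F$ be the box of points in $B_v$ that satisfy the first $p(x)$ conditions. Then $\{H\le H(x)\}$ is the union of $F$, the boxes of the children of $v$, and the boxes of the later siblings of $v$ and of its ancestors.

Each child's box is either contained in $F$ or disjoint from it. If $v$ is an internal node of the original tree, $F$ contains its first child's box. Discarding the boxes contained in $F$ leaves at most $J$ disjoint boxes.

These boxes are terminal regions of one classification tree. Follow the ancestors of $v$ from the root, reading at each step the address field and then the key of the addressed child. If $v=L^*$, also test $y_L$. At $v$, test the conditions that define $F$ in order. All points of a child's box outside $F$ leave this sequence at the same test and on the same side, and further tests isolate that box. Each equality test uses at most two splits. Hence $H\in\mathcal H(d,J,w)$ for all values of the secrets.

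*Progress of an algorithm.* Consider an algorithm with budget $Q$, and fix its random bits. We maintain a pointer to a leaf $L$, initially the first. We *disclose* the keys of all nodes up to $L$ in preorder, and the words of all earlier leaves.

An evaluation at $x$ makes at most one *guess*, as follows.

- If $x\in B_L$, it guesses that $y_L=x_W$.
- Suppose that $v$ is a later sibling of a node on the path of $L$, and that $x$ lies in the box of the parent of $v$ and has the address of $v$. Then it guesses that $z_v=x_{Z_v}$.

If there is no guess, or the guess is wrong, the disclosed secrets determine $H(x)$. After a correct guess of $y_L$, move the pointer past $L$. After a correct guess of $z_v$, move it past all leaves below $v$. The secrets then disclosed determine $H(x)$. If the pointer passes the last leaf, disclose everything.

A correct guess advances the pointer by one for a word, and by at most $U_{t-1}$ for a key of depth $t$. So for a secret with $K$ possible values, the advance is at most $K/\tau_0$. By the time a global minimizer is evaluated, the pointer has advanced by $T$.

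Fix one secret and condition on all the others. Simulate the process with every guess of this secret declared wrong. Stop when it would be disclosed, when its possible values are exhausted, or when the budget ends. Let $g\le K$ be the number of distinct possible values guessed. This simulation does not depend on the secret, and the true process agrees with it until a correct guess.

The secret is therefore guessed correctly with probability $g/K$, while the expected number of guesses of it is at least

$$\sum_{i=1}^g\Bigl(1-\frac{i-1}K\Bigr)\ge\frac g2 .$$

The expected advance due to this secret is thus at most $2/\tau_0$ times the expected number of guesses of it. Summing over the secrets, the expected total advance is at most $2Q/\tau_0$. Averaging over the random bits, success probability $2/3$ requires $2T/3\le2Q/\tau_0$. □

### C.3 Choice of parameters

Take $D=\lceil d/\ln(d/w)\rceil=o(d)$, which exceeds $w$ for large $d$. Since $(D/w)^w\le\tau_0\le(ed/w)^w$,

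$$\sigma_0:=\ln\tau_0=(1+o(1))\,w\ln(d/w)=o(n).$$

Multiplying (9) by $\ln N$ shows that it is enough to have

$$\bigl(D+m(\rho+1)+1\bigr)\ln N+\sigma_0+\ln T+\sum_{t=1}^m(\sigma_0+\ln U_{t-1})\le n.\tag{10}$$

*Regime I.* Recall that $\Lambda=J\ln(n/J^2)$, and note that $\Lambda=o(\sqrt n)$. By passing to subsequences, we may assume that either $\sigma_0/\Lambda\to\infty$ or $\sigma_0\le C\Lambda$ for a constant $C$.

In the first case, take $m=T=1$. Lemma 4 gives $\ln Q\ge\sigma_0-\ln3=(1-o(1))(\sigma_0+\Lambda)$.

In the second case, take the binomial tree with root type $(m,J-1)$, where $m=\lfloor n/((2C+4)\Lambda)\rfloor$. The $i$-th child of a node of type $(a,r)$ has $r-i$ later siblings and type $(a-1,i)$. The total along a path therefore telescopes to at most $J-2$. We have $\ln(m/J)=(1+o(1))\ln(n/J^2)$, and so

$$\ln T=\ln\binom{m+J-2}{m}=(1+o(1))\Lambda .$$

The left side of (10) is at most $o(n)+(m+1)(C+1+o(1))\Lambda\le n/2+o(n)$. Lemma 4 again gives $\ln Q\ge(1-o(1))(\sigma_0+\Lambda)$.

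*Regime II.* Put $\lambda=\ln(J/\sqrt n)$ and fix $0<\delta<1$. Let $m_*>0$ solve

$$m_*\sigma_0+m_*^2\lambda/2=(1-\delta)n.$$

Then $m_*\to\infty$ and $m_*\le\sqrt{2n/\lambda}=o(\sqrt n)$. Take the complete $b$-ary tree of depth $m=\lfloor m_*\rfloor$, with $b=\lfloor J/\sqrt n\rfloor$. For large $d$, a path has at most $m(b-1)\le J-2$ later siblings.

The sum in (10) is at most $m\sigma_0+\lambda m(m+1)/2\le(1-\delta)n+m\lambda$. Since $m\lambda\le\sqrt{2n\lambda}=o(n)$ and $\rho=O(\lambda+\ln n)$, the whole left side is at most $(1-\delta)n+o(n)$. Lemma 4 gives

$$\ln Q\ge(1-o(1))(\sigma_0+m_*\lambda)=(1-o(1))\sqrt{\sigma_0^2+2(1-\delta)n\lambda}.$$

Letting $\delta\to0$ completes the proof of (a).

*Fixed $J$ and $w=1$.* The lower bound is trivial for $J=1$. For $J\ge2$, take the binomial tree with root type $(m,J-1)$ and $m=\lfloor cd/\ln d\rfloor$. For a small constant $c>0$ depending on $J$, (10) holds for large $d$. Then $\tau_0T=d^{\,J-1-o(1)}$, which proves (b). □

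## Appendix D: Proof of Theorem 3

Use the symbols 0 and 1, and write $x=(x_0,x',x'')$ with blocks of lengths $1$, $k$ and $2k$. For a uniformly chosen $z\in\{0,1\}^k$, put

$$B_*=\{x_0=0,\ x''=0\},\qquad B_z=\{x_0=1,\ x'=z\}.$$

Let $p(\cdot)$ count the leading zeros of a word. Set $H=0$ on $B_*$, set $H=1-p(x'')/(2k+1)$ on $B_z$, and set $H=2d-p(x_0,x'')$ elsewhere.

A point outside both boxes is improved by flipping the first 1 of $(x_0,x'')$. A point of $B_z$ is improved by flipping the first 1 of $x''$, or by flipping $x_0$ if $x''=0$. Every sublevel set has at most one box on each side of the split on $x_0$. Hence $H\in\mathcal H(d,2,1)$.

The Boltzmann weight of $B_z$ is at least $4^k/e$, and that of its complement is at most $2^k+1$. Thus $f(B_z)\ge3/4$ for $k\ge4$, and the output must lie in $B_z$ with probability at least $1/2$.

Outside $B_z$, the values of $H$ are given by a formula that does not involve $z$. With budget $Q$, the probability that some evaluated point or the output lies in $B_z$ is therefore at most $(Q+1)2^{-k}$. This gives $Q\ge2^{k-1}-1$. □
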